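# The Minimax Limit of Degree-Aware Semi-Decentralized Federated Learning over Time-Varying Regular D2D Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the connectivity-aware federated learning scheme of Parasnis et al., stateless clients average their updates once over a time-varying digraph. A server that knows only the node degrees then collects some of these averages from each cluster. The error after $t$ rounds is $O(1/t)$, with a constant governed by a connectivity factor. We determine how far any change at the server can improve this guarantee on large regular clusters.

Let $n$ clients form $d$-regular clusters of size $s$, with $k=\min\{d,s-d\}\gg\log s$, and let $m<n$ uplinks per round be divided equally among the clusters. Put $\phi_*=(n/m-1)(k/d)^2$. For $\mu$-strongly convex losses with heterogeneity $\delta$, every such server has worst-case squared error $\Omega(\phi_*\delta^2/(n\mu^2t))$ for $e^{\Omega(k)}$ rounds. This holds with exact gradients and unlimited server memory, even if all but one client of each cluster uploads. With one local step and exponentially small gradient noise, it holds for all $t$. The leading constant tends to $1$ as the numbers of unsampled clients and of collected messages per cluster grow, and plain averaging attains it.

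Exact gradients do eventually break the barrier. With one uplink per cluster and fixed $d/s\in(0,1)$, recovering one global gradient takes $s^{\Theta(s)}$ rounds, against $s$ rounds on a static network.

## 1 Introduction

Federated learning (FL) trains a model on data that remain at the clients [2]. Its semi-decentralized form uses inexpensive device-to-device (D2D) exchanges to save device-to-server (D2S) transmissions [3, 4]. Parasnis, Hosseinalipour, Chu, Chiang and Brinton [1] extended this architecture to directed, time-varying clusters. Their server uses node degrees to bound a *connectivity factor* $\phi(t)$, and samples enough clients to keep it below a threshold $\phi_{\max}$. Their convergence bound contains a term of order $\phi_{\max}\delta^2/(\mu^2t)$.

There is good reason to suspect that a better server could remove this term. Without D2D mixing, the error of client sampling can be eliminated by storing past updates at the server [8, 9]. On a static D2D network, the server can poll the clients in turn. Even if every message comes from an unidentified random client, about $n^2$ messages determine the global gradient exactly [11]. In all three settings, exact gradients permit linear convergence.

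We show that time-varying D2D mixing behaves differently. The term in [1] can be divided by $n$, but a server that knows only degrees cannot reduce it further. The reason is that one fixed assignment of data to clients can produce any integer vector of neighborhood sums in a large box, subject only to conservation of the total. A finite cluster can therefore imitate a continuous population for exponentially many rounds.

### 1.1 Summary of Contributions

All results concern the client protocol of [1], with clusters of equal size and an equal cap on the uplinks from each cluster in each round.

1. ***A Lower Bound for Every Degree-Aware Server:*** On regular clusters with $k\gg\log s$, the worst-case error is $\Omega(\phi_*\delta^2/(n\mu^2t))$ up to $t=e^{\Omega(k)}$. With one local step and exponentially small noise, there is no time limit. The constant is $1-o(1)$ when many clients per cluster are unsampled and many messages per cluster have been collected (Theorem 4.1).
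2. ***A Matching Upper Bound:*** With one local step and suitable step sizes, the aggregation rule of [1] attains this coefficient of $\delta^2$ for all smooth, strongly convex losses (Theorem 4.2).
3. ***The Cost of One Exact Gradient:*** With exact local gradients, one uplink per cluster and fixed density, $s^{\Theta(s)}$ rounds are necessary and sufficient (Theorem 4.3).
4. ***Neighborhood Sums of Regular Digraphs:*** The lower bounds rest on a construction of strongly connected regular digraphs with prescribed neighborhood sums (Proposition 5.1).

***Notation:*** We write $[s]=\{1,\dots,s\}$, and $\lfloor x\rceil$ for a nearest integer to $x$, applied entrywise to vectors. The all-ones vector and matrix are $\mathbf 1$ and $J$, and $\mathbf e_i$ is a standard basis vector. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. TV denotes total variation distance.

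### 1.2 Related Work

***Semi-decentralized FL:*** References [1, 3, 4, 5] give convergence guarantees for particular algorithms. Gradient tracking removes the dependence on heterogeneity [6, 7], but it requires clients to keep and exchange additional state. We know of no earlier lower bound over all server rules for the protocol of [1].

***Finite Sums without Indices:*** The closest results concern an oracle that returns one of $n$ component functions and hides its index. Arjevani [10] proved that high accuracy requires $\Omega(n^2)$ calls. Arjevani, Daniely, Jegelka and Lin [11] recovered the exact gradient from $O(n^2\log n)$ calls. A D2D message is instead an average of $d$ unidentified components. When these averages come from worst-case regular digraphs of fixed density, we show that the threshold for a single cluster rises from about $n^2$ to $n^{\Theta(n)}$.

***Other Lower Bounds and Tools:*** Lower bounds for serverless optimization over directed or time-varying networks [12, 13] concern stateful nodes and the speed at which information spreads. Bickel and Lehmann [14] proved that the sample mean is minimax for a single survey of a finite population. Our setting has repeated surveys, all generated by the same $n$ numbers. We use the van Trees inequality [15], exponential tilting, and a conditional variant of the central limit theorem for Fisher information [16]. Theorem 4.3 uses the classical determinant bound for integer systems and the ill-conditioned matrices of Alon and Vũ [17], which build on work of Håstad [18].

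## 2 Semi-Decentralized FL Setup

### 2.1 System Model and Learning Objectives

There are $n$ clients and a parameter server (PS). Client $i$ holds a loss $f_i:\mathbb R^p\to\mathbb R$. The goal is to find the minimizer $x^*$ of $f=\frac1n\sum_i f_i$.

### 2.2 D2D and D2S Network Models

The clients form $c\ge1$ fixed clusters of size $s=n/c$. In each round, a cluster is described by a matrix $W\in\{0,1\}^{s\times s}$, where $W_{ij}=1$ means that $j$ transmits to $i$. We call $W$ *admissible* if its digraph is strongly connected and all in-degrees and out-degrees equal $d$, where $1\le d<s$. Either every client has a self-loop or none does. The results hold under both conventions.

In each round, the PS can hear $r$ clients of each cluster, where $1\le r<s$. Set

$$
m=cr,\qquad \alpha=\frac ds,\qquad k=\min\{d,s-d\},\qquad 
\phi_*=\Big(\frac nm-1\Big)\frac{k^2}{d^2}.
$$

The equal-neighbor matrix $A_\ell(t)$ of cluster $\ell$ is obtained by dividing each column of its matrix $W$ by the column sum. The connectivity factor of [1] is

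$$
\phi(t)=\Big(\frac nm-1\Big)\frac1c\sum_{\ell=1}^c\big(\sigma_1^2(A_\ell(t))+\sigma_2^2(A_\ell(t))-1\big),
$$

where $\sigma_1\ge\sigma_2$ are the two largest singular values. Admissible networks satisfy $\phi(t)\le\phi_*$ (Appendix C). For $\alpha>1/2$, we have $\phi_*=(n/m-1)(1/\alpha-1)^2$, which is the bound that [1, Proposition 5.1] gives for regular clusters.

## 3 Methods for Degree-Aware Learning

A *degree-aware method* keeps the client protocol of [1] and leaves the server's rule arbitrary.

### 3.1 Local Model Updates

In each round, the PS broadcasts a model $x$ and a step size $\eta$. Every client $j$ takes $T\ge1$ stochastic gradient steps from $x$ and reaches a point $x_j$. Clients keep no state between rounds.

### 3.2 Intra-Cluster Model Aggregations

Client $i$ forms $\Delta_i=\sum_jA_{ij}(x_j-x)$, where $A$ is the current equal-neighbor matrix of its cluster. On an admissible network, $A=W/d$.

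### 3.3 Global Aggregation at the PS

The PS reads $\Delta_i$ from at most $r$ clients of each cluster. It may select them one at a time, using everything it has seen. It knows the clusters, the degrees and all problem constants, but not the edges. Its broadcasts, its selections and its output $x^{(t)}$ after $t$ rounds are arbitrary measurable functions of its history and private randomness.

The rule of [1], which we call *plain averaging*, samples $r$ distinct clients uniformly from each cluster and adds the mean of their messages to the model.

## 4 Convergence Analysis

This section states the main results. **Proposition 5.1 is proved in Section 5, and the remaining proofs are in the appendix.**

### 4.1 Assumptions and Preliminaries

**Assumption 1 (Strong Convexity and Smoothness).** Each $f_i$ is $\mu$-strongly convex and $\beta$-smooth.

**Assumption 2 (Gradient Noise).** Stochastic gradients are unbiased and have variance at most $\varrho^2$. Each evaluation uses fresh randomness, independent across clients.

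**Assumption 3 (Gradient Diversity).** For every $i$, $\|\nabla f_i(x^*)\|\le\delta$.

Assumption 3 holds with the constant $\delta=\beta\max_i\|x^*-\arg\min f_i\|$ of [1].

An *instance* consists of losses and gradient oracles satisfying these assumptions, together with a deterministic sequence of admissible networks. In particular, the network does not react to the server or to the noise. An instance is *scalar* if $p=1$, $|x^*|\le\delta/\mu$, and every loss has the form $\frac\mu2(x-z_i)^2$. For such losses we may take $\beta=\mu$, and the two measures of heterogeneity then coincide.

We use the following form of the van Trees inequality [15]. Let $P_\theta$ be a smooth family of densities with a common compact set containing their supports, or a smooth family of laws on a finite set. Suppose its Fisher information is at most $\bar I$ on an interval of half-length $\theta_0$. Under the cosine-squared prior on this interval, every estimator based on $t$ independent observations satisfies

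$$
\mathbb E(\hat\theta-\theta)^2\ge\frac1{t\bar I+10/\theta_0^2}. \tag{1}
$$

### 4.2 Results

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there are $K,\lambda>0$ with the following property. Suppose that $k\ge K\log s$, $s-r\ge K$ and $rt\ge K$, and that either*

*(a) $t\le e^{\lambda k}$, or*

*(b) $T=1$ and $\varrho\ge e^{-\lambda k}\delta$.*

*Then every degree-aware method has a scalar instance on which*

$$
\mathbb E|x^{(t)}-x^*|^2\ \ge\ (1-\epsilon)\,\frac{\phi_*}{n}\,\frac{\delta^2}{\mu^2t}. \tag{2}
$$

*In case (a), the instance has exact gradients. If $1-\epsilon$ is replaced by a suitable absolute positive constant, the conditions $s-r\ge K$ and $rt\ge K$ can be dropped.*

Thus one missing message per cluster is enough to prevent variance reduction for exponentially many rounds. The next result shows that the constant in (2) is the right one.

**Theorem 4.2.** *Let $\epsilon\in(0,1)$ and $T=1$, and put*

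$$
\nu=\frac{s}{s-1}\frac{\phi_*}{n},\qquad 
t_1=\max\Big\{\frac\beta\mu,\ 1+\frac{2\nu\beta^2}{\epsilon^2\mu^2}\Big\},\qquad 
\eta_t=\frac1{\mu(t+t_1+1)}.
$$

*On every instance, plain averaging satisfies*

$$
\mathbb E\|x^{(t)}-x^*\|^2\le e^{\epsilon}\Big(\frac{t_1}{t+t_1}\Big)^2\|x^{(0)}-x^*\|^2
+e^{2\epsilon}\,\frac{\varrho^2/n+\nu(\delta^2+\varrho^2/k)}{\mu^2(t+t_1)}. \tag{3}
$$

*For irregular digraphs on the same clusters with $\phi(t)\le\phi_{\max}$, the statement holds with $\phi_{\max}$ in place of $\phi_*$ and $\varrho^2$ in place of $\varrho^2/k$.*

The coefficients of $\delta^2/(\mu^2t)$ in (2) and (3) agree as $\epsilon\to0$ and $s\to\infty$. In [1, Theorem 4.5], the connectivity factor contributes a coefficient of at least $96\phi_{\max}$. Its dependence on the degrees of dense regular clusters and on the sampling fraction is therefore correct. The available improvement is a factor of order $n$.

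On scalar instances with exact gradients, the transient in (3) can be avoided. Broadcast $x=0$ and $\eta=1/\mu$ in every round, sample uniformly, and average all messages. The variance calculation in Appendix C bounds the error by $\nu\delta^2/(\mu^2t)$. Throughout the range of Theorem 4.1(a), the minimax error on these instances thus lies between $1-\epsilon$ and $s/(s-1)$ times $\phi_*\delta^2/(n\mu^2t)$.

Some limit on $t$ is necessary in case (a), as we now show.

**Theorem 4.3.** *Suppose gradients are exact.*

*(a) Let $T=1$ and $\xi\in(0,1)$. For all $d$ and $r$, a degree-aware method can compute $\nabla f(x)$ at a given point $x$ exactly, with probability at least $1-\xi$, in $\lceil(2s)^{2s+2}\log(2n/\xi)\rceil$ rounds.*

*(b) There are absolute constants $K,\lambda>0$ such that the following holds for $r=1$ and $k\ge K$. A degree-aware method that outputs $x^*$ with probability at least $2/3$ on every scalar instance needs at least $k^{\lambda k}$ rounds.*

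On a scalar instance, computing one global gradient is equivalent to computing $x^*$. For $r=1$, fixed $c$ and fixed $\alpha\in(0,1)$, this task therefore takes $s^{\Theta(s)}$ rounds. At a fixed broadcast, a cluster can send only $2^s$ different messages, far fewer than the number of rounds needed.

**Remark 1.** Both time variation and ignorance of the edges are needed. On a static network, polling recovers the gradient in $\lceil s/r\rceil$ rounds. On a time-varying network, suppose each message carries its sender's in-neighbor list, and the PS samples uniformly at a fixed $x$. It knows the cluster's total gradient once $\mathbf 1^\top$ lies in the span of the observed rows. Until then, some row of the current $W$ lies outside this span, so the dimension grows with probability at least $r/s$. The expected time for a cluster is at most $s^2/r$. The access points in [1] already collect these lists, but forward only the degrees.

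## 5 Neighborhood Sums of Regular Digraphs

If the clients hold values $b\in\mathbb R^s$, their neighborhood sums $y=Wb$ satisfy $\mathbf 1^\top y=d\,\mathbf 1^\top b$. We construct $b$ so that this is the only constraint on the integer points of a large box.

**Proposition 5.1.** *Let $0<\epsilon\le1/10$, and let $k$ be sufficiently large in terms of $\epsilon$. Put $L=\lfloor\epsilon k/100\rfloor$, $H=2^{L-1}$ and $Z=[L]$. For every integer $B$ with $d|B|/s\le\epsilon kH/8$, there is $b\in\mathbb Z^s$ with*

$$
\|b\|_\infty\le H,\qquad \mathbf 1^\top b=B,\qquad b_j=0\quad(j\in Z),
$$

*such that every $y\in\mathbb Z^s$ satisfying*

$$
\mathbf 1^\top y=dB,\qquad \|y\|_\infty\le(1-3\epsilon)kH
$$

*equals $Wb$ for some admissible $W$. The columns of $W$ indexed by $Z$ can be prescribed arbitrarily, provided each has $d$ ones and the required diagonal entry.*

We fill the columns in groups, using the following observation.

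**Fact 1.** *Let $C\subseteq[s]$, and let integers $0\le N_i\le|C|-1$, $i\in[s]$, have sum $h|C|$ for an integer $h$. There is a binary matrix with rows $[s]$ and columns $C$ that has row sums $N_i$, column sums $h$, and zeros at all positions $(j,j)$.*

Indeed, among matrices with these row sums and zeros, minimize the sum of the squared column sums. If one column sum exceeds another by at least two, then at least two rows have a one in the first column and a zero in the second. In one of these rows, the one can be moved without using the diagonal, contradicting minimality. The column sums thus differ by at most one, so all equal $h$.

*Proof of Proposition 5.1.*

**Reduction.** Let $U$ be $W$ if $d\le s/2$, and $J-W$ otherwise, with its diagonal set to zero. Then $U$ must be $h$-regular, where $h\in\{k-1,k\}$ is determined by $d$ and the loop convention. The equation $Wb=y$ becomes $Ub=y'$. Here $y'$ is $y$ or $y-b$ in the first case, and $B\mathbf 1-y$ or $B\mathbf 1-y-b$ in the second. In the second case, $|B|\le\epsilon kH/4$. Hence, for large $k$,

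$$
\mathbf 1^\top y'=hB,\qquad \|y'\|_\infty\le(1-2\epsilon)hH.
$$

**The values.** Put $\kappa=h/s\le1/2$ and $a=\lceil3/\kappa\rceil\ge6$. Divide the clients outside $Z$ into:

- two classes $C_+,C_-$, each of size $\lceil(1-\epsilon/2)s/2\rceil$, with values $H$ and $-H$;
- digit classes $C_0,\dots,C_{L-1}$, each of size $a$, where $C_g$ has value $2^g-H$;
- a remaining class $F$.

For large $k$, we have $La\le\epsilon s/25$ and $|F|\ge\epsilon s/4$. Since $|B|\le\epsilon sH/8$, we can give $F$ integer values in $[-H,H]$ that make the total equal to $B$. This defines $b$ independently of $y$.

Shift to $\tilde b=b+H\mathbf 1$ and $\tilde y=y'+hH\mathbf 1$. It suffices to obtain $U\tilde b=\tilde y$. The classes $C_-,C_g,C_+$ now have values $0,2^g,2^L$, all values lie in $[0,2^L]$, and

$$
\epsilon h\le\tilde y_i/2^L\le(1-\epsilon)h. \tag{4}
$$

**The digit classes.** The columns in $Z$ are given. Fill those in $F$ by Fact 1, with row sums within one of $\kappa|F|$. At each stage, let $z$ be $\tilde y$ minus the contribution of the filled columns. Every filled column has $h$ ones, so

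$$
\mathbf 1^\top z=h\sum_{j\text{ unfilled}}\tilde b_j. \tag{5}
$$

We process $g=0,\dots,L-1$ in order, maintaining $z\in2^g\mathbb Z^s$ before step $g$. By (5), $\sum_i z_i/2^g\equiv ha\pmod2$. There are therefore integers $N_i\equiv z_i/2^g\pmod 2$ with sum $ha$. Choose them to minimize $\sum_iN_i^2$.

No two of them differ by more than two, since otherwise transferring two units would decrease this sum. Their mean is $\kappa a\in[3,a/2]$, so

$$
1\le N_i\le\kappa a+2\le a-1.
$$

Fill the columns of $C_g$ by Fact 1 with these row sums. The new residual lies in $2^{g+1}\mathbb Z^s$.

**The large classes.** The number $E_i$ of ones placed so far in row $i$ satisfies

$$
E_i\le\kappa(|F|+La)+3L+1\le\epsilon h/2+3L+1\le\epsilon h.
$$

Define the integers $N_i^+=z_i/2^L$ and $N_i^-=h-E_i-N_i^+$. We have $\tilde y_i/2^L-E_i\le N_i^+\le\tilde y_i/2^L$. Together with (4), this gives

$$
0\le N_i^\pm\le(1-\epsilon)h\le|C_\pm|-1.
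$$

Equation (5) gives $\sum_iN_i^+=h|C_+|$, and counting ones gives $\sum_iN_i^-=h|C_-|$. Fact 1 now completes an $h$-regular matrix $U$ with $U\tilde b=\tilde y$.

**Connectivity.** Each weak component of a $d$-regular digraph is strongly connected and has at least $d$ vertices. This settles the case $d>s/2$.

If $d\le s/2$, every vertex has an in-neighbor in $C_0$ other than itself. Given two components, choose non-loop edges $j\to i$ and $j'\to i'$, one in each, with $j,j'\in C_0$. Replace them by $j\to i'$ and $j'\to i$. Each removed edge lay on a cycle, so the components merge. The degrees, the diagonal, the columns in $Z$ and the vector $Wb$ are unchanged. Repeating this step makes $W$ admissible. ∎

Proposition 5.1 lets us choose the distribution of the messages freely within a slice of the box. The next lemma supplies distributions under which $r$ coordinates reveal little about the total.

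**Lemma 5.2.** *For every $\epsilon\in(0,1)$ there are $\theta_0\in(0,\epsilon/16]$ and $C>0$ such that the following holds for $s\ge C$ and $1\le r<s$. Put $I_*=rs/(s-r)$. There is a smooth family of densities $P_\theta$ on $[-1,1]^r$, $|\theta|\le\theta_0$, with two properties.*

*(i) Its Fisher information is at most $CI_*$. If $s-r\ge C$, it is at most $(1+\epsilon)I_*$.*

*(ii) For integers $R\ge s^2$ and $\Sigma$ with $|\Sigma-Rs\theta|\le s$, there is an exchangeable law $Q_{\theta,\Sigma}$ on*

$$
\{y\in\mathbb Z^s:\ \|y\|_\infty\le R,\ \mathbf 1^\top y=\Sigma\}
$$

*whose first $r$ coordinates are within $Cs^2/R$ in TV of $\lfloor RX\rceil$, where $X\sim P_\theta$.*

**Remark 2.** These two statements explain the constant in (2). Values bounded by $H$ yield neighborhood averages of size almost $(k/d)H$. Each round then supplies information about $I_*$ on their normalized mean, and $1/(cI_*)=1/m-1/n$.

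## 6 Conclusion

For the client protocol of [1] on large regular clusters, and in the ranges of Theorem 4.1, the minimax coefficient of $\delta^2/(\mu^2t)$ is asymptotically $\phi_*/n$. Server memory, adaptive sampling and nonlinear decoding do not improve it.

The lower bounds do not cover stateful clients, other message formats, or rounds in which the PS hears an entire cluster. They use worst-case digraph sequences and unoptimized size thresholds, so they give no numerical guarantee for small clusters. The corresponding questions for undirected and for uniformly random networks remain open. For exact gradients and fixed density, it is also open where between $e^{\Omega(s)}$ and $s^{O(s)}$ rounds the bound (2) first fails.

## Appendix

### A. Proof of Lemma 5.2

Constants in this proof depend only on $\epsilon$, and all estimates are uniform in $\theta$.

**The family.** Choose an even probability density $q=w^4$, with $w$ smooth and compactly supported in $(-1,1)$, whose variance exceeds $1/(1+\epsilon/2)$. This is possible by concentrating the mass near $\pm1$. Let $q_\theta$ be the exponential tilt of $q$ with mean $\theta$. Choose $\theta_0\le\epsilon/16$ so that its variance $v=v(\theta)$ is at least $1/(1+\epsilon/2)$ for $|\theta|\le\theta_0$.

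Let $X_1,X_2,\dots$ be independent with density $q_\theta$. Write $g_j$ for the density of $S_j=\sum_{i\le j}(X_i-\theta)/\sqrt{jv}$, and $\gamma$ for the standard normal density.

The characteristic function of $S_1$ has modulus at most $(1+\xi^2/C)^{-1}$ at frequency $\xi$. This follows from Taylor expansion near zero, compactness at intermediate frequencies, and two integrations by parts at large frequencies. For $j\ge2$, the characteristic function of $S_j$ is therefore bounded by

$$
\big(1+\xi^2/(Cj)\big)^{-j}\le\big(1+\xi^2/(2C)\big)^{-2}.
$$

Fourier inversion and dominated convergence show that the $g_j$ are uniformly bounded and that

$$
g_j\to\gamma,\qquad g_j'\to\gamma',\qquad g_j''\to\gamma''\qquad\text{uniformly on }\mathbb R. \tag{6}
$$

Put $u=s-r$ and define

$$
P_\theta(z)=\frac{q^{*u}(s\theta-\sum_i z_i)}{q^{*s}(s\theta)}\prod_{i=1}^r q(z_i), \tag{7}
$$

where $q^{*j}$ is the $j$-fold convolution. The denominator is positive for large $s$ by (6). Replacing $q$ by $q_\theta$ throughout leaves (7) unchanged.

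**Part (i).** Let $\rho_j=g_j'/g_j$ where $g_j>0$, and zero elsewhere. Put $a=\sqrt{r/u}$. Relative to the law of $(X_1,\dots,X_r)$, the density of $P_\theta$ is $\sqrt{1+a^2}\,g_u(-aS_r)/g_s(0)$. Its score $\partial_\theta\log P_\theta$ equals $s\rho_u(-aS_r)/\sqrt{uv}$ plus a constant.

The Fisher information $I(\theta)$ is the variance of the score, so it is at most the second moment about any constant. With $G_u=(\rho_u-\rho_u(0))^2g_u$, this gives

$$
\frac{I(\theta)}{I_*}\le\frac{(1+a^2)^{3/2}}{v\,a^2\,g_s(0)}\ \mathbb E\,G_u(-aS_r). \tag{8}
$$

We need three properties of $G_u$ as $u\to\infty$.

First, $G_u(x)/x^2\to\gamma(x)$ uniformly on bounded sets, because (6) implies $\rho_u'\to-1$ there.

Second, $G_u$ is uniformly bounded. This follows from (6) and the inequality $(g')^2\le2\|g''\|_\infty g$ for nonnegative $C^2$ functions $g$ on $\mathbb R$. Combined with the first property, it gives $\sup_{x\ne0}G_u(x)/x^2\le\gamma(0)+o(1)$.

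Third, $\int G_u\to1$. To see this, note that $\mathbb E\rho_1(S_1)^4\le C$, since $(q'/q)^4q=256(w')^4$ wherever $q>0$ and tilting changes $q'/q$ by a bounded constant. By the convolution identity for scores, $\rho_u(S_u)$ is a conditional expectation of $u^{-1/2}$ times a sum of $u$ independent copies of the centered variable $\rho_1(S_1)$. Hence $\mathbb E\rho_u(S_u)^4\le3C$. The Cauchy–Schwarz and Chebyshev inequalities give $\int_{|x|>M}G_u=O(1/M)$. Local convergence now yields $\int G_u\to\int x^2\gamma(x)\,dx=1$.

Consider any sequence of parameters with $u\to\infty$, and pass to a subsequence on which $a$ converges in $[0,\infty]$.

- If $a\to0$, then $\mathbb EG_u(-aS_r)\le(\gamma(0)+o(1))a^2$, because $\mathbb ES_r^2=1$.
- If $a\to a_0\in(0,\infty)$, then $r\to\infty$, and $\mathbb EG_u(-aS_r)$ tends to $\int a_0^2x^2\gamma(a_0x)\gamma(x)\,dx=\gamma(0)a_0^2(1+a_0^2)^{-3/2}$.
- If $a\to\infty$, then $\mathbb EG_u(-aS_r)\le a^{-1}\|g_r\|_\infty\int G_u=(\gamma(0)+o(1))/a$.

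In each case, the right side of (8) is at most $(1+o(1))/v$. Thus $I(\theta)\le(1+\epsilon)I_*$ once $u$ exceeds a constant.

For the remaining bounded values of $u$, we have $a\ge1$ when $s$ is large. Use (8) with $\rho_u^2g_u$ in place of $G_u$. The expectation is then at most $a^{-1}\|g_r\|_\infty\mathbb E\rho_u(S_u)^2=O(1/a)$, so $I(\theta)=O(I_*)$.

**Part (ii).** Let $Q_{\theta,\Sigma}$ be the law of $(\lfloor RX_i\rceil)_{i\le s}$ conditioned on having sum $\Sigma$. For $1\le j\le s$, an integer $M$ and a real $x$ with $|M-Rx|\le2s$, we claim that

$$
\Big|R\,\mathbb P\Big(\sum_{i\le j}\lfloor RX_i\rceil=M\Big)-q_\theta^{*j}(x)\Big|=O(s/R). \tag{9}
$$

Conditionally on $X_2,\dots,X_j$, the first term is the average of $q_\theta$ over an interval lying within $3s/R$ of $x-X_2-\dots-X_j$. Since $q_\theta$ is Lipschitz, (9) follows.

The two laws in (ii) are the images, under $z\mapsto\lfloor Rz\rceil$, of measures whose densities relative to $q_\theta^{\otimes r}$ are

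$$
\frac{R\,\mathbb P\big(\sum_{r<i\le s}\lfloor RX_i\rceil=\Sigma-\sum_{i\le r}\lfloor Rz_i\rceil\big)}{R\,\mathbb P\big(\sum_{i\le s}\lfloor RX_i\rceil=\Sigma\big)}
\qquad\text{and}\qquad
\frac{q_\theta^{*u}(s\theta-\sum_iz_i)}{q_\theta^{*s}(s\theta)}.
$$

The numerators are bounded. By (9), the numerators differ by $O(s/R)$, and so do the denominators. By (6) and $R\ge s^2$, both denominators are $\Omega(s^{-1/2})$, so the conditioning is well defined. The ratios therefore differ uniformly by $O(s^2/R)$. ∎

### B. Proof of Theorem 4.1

We may take $\epsilon\le1/10$ and prove (2) with $1-O(\epsilon)$ in place of $1-\epsilon$. Constants in $O(\epsilon)$ are absolute. Other implied constants may depend on $\epsilon$, and $o(1)$ refers to $K\to\infty$, which forces $s\to\infty$.

Take $H$ from Proposition 5.1 and $\theta_0$ from Lemma 5.2. Let $\bar I\ge I_*\ge r$ be the applicable bound in Lemma 5.2(i). Put

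$$
R=\lfloor(1-4\epsilon)kH\rfloor,\qquad \omega=\frac{\delta}{(1+\epsilon)\mu H}.
$$

Since $H$ is exponential in $k$, we can choose $K$ and $\lambda$ so that $R\ge s^{200}$ and $e^{\lambda k}\le R^{0.05}$. We construct random scalar instances on which every method has average error at least

$$
\frac{\omega^2R^2}{cd^2}\cdot\frac1{(1+O(\epsilon))(t\bar I+10/\theta_0^2)}. \tag{10}
$$

The instances are independent of the server's randomness and of the randomness used in gradient evaluations. Some fixed instance therefore has at least this error.

Both versions of the theorem follow from (10), because

$$
\frac{\omega R}{d}\ge\frac{1-5\epsilon}{1+\epsilon}\,\frac{k\delta}{d\mu},\qquad 
\frac{k^2}{cd^2I_*}=\frac{\phi_*}{n}.
$$

For the sharp version, use $\bar I=(1+\epsilon)I_*$ and $tI_*\ge K$. For the other, fix $\epsilon=1/10$ and use $\bar I=CI_*$ and $tI_*\ge1$.

#### B.1 Exact gradients and $t\le R^{0.45}$

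Independently for each cluster, draw $\theta$ from the prior in (1) on $[-\theta_0,\theta_0]$, and set $B=\lfloor Rs\theta/d\rceil$. Then $d|B|/s\le R\theta_0+1\le\epsilon kH/8$. Take $b$ from Proposition 5.1, and give client $j$ the loss $\frac\mu2(x-\omega b_j)^2$.

Write $\theta'=dB/(Rs)$, so that $|\theta'-\theta|\le1/R$. With $\ell$ indexing the clusters,

$$
x^*=\frac{\omega R}{d}\cdot\frac1c\sum_\ell\theta'_\ell.
$$

We have $|x^*|\le\epsilon\omega H$, so Assumption 3 holds and the instance is scalar.

In every round and cluster, independently draw $y\sim Q_{\theta,dB}$ and use an admissible $W$ with $Wb=y$. For any broadcast $(x,\eta)$,

$$
\Delta_i=\big(1-(1-\mu\eta)^T\big)(\omega y_i/d-x).
$$

We may therefore give the PS the value $y_i$ of each client it reads, and assume that it reads exactly $r$ clients per cluster. By exchangeability, these values in the order of reading have the law of $(y_1,\dots,y_r)$, whatever the selection rule. The output is thus a randomized function of $t$ independent such vectors from each cluster.

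The cluster parameters remain independent given these observations, so their posterior variances add. The average error is consequently at least $\omega^2R^2/(cd^2)$ times the Bayes risk of estimating $\theta'$ in one cluster.

An estimator of $\theta'$ may be clipped to $[-1,1]$. Replace its target by $\theta$, and its observations by rounded samples from $P_\theta$. By Lemma 5.2(ii), its risk changes by $O(ts^2/R)$. By (1), the Bayes risk is at least

$$
\frac1{t\bar I+10/\theta_0^2}-O(ts^2/R).
$$

The ratio of the second term to the first is $O(t^2s^4/R)=o(1)$. This proves (10) for $t\le R^{0.45}$, which covers case (a) and the initial range of case (b).

#### B.2 Small noise, $T=1$ and $t>R^{0.45}$

Here the TV errors can no longer be summed over the rounds. We use noise at one client per cluster to obtain an exactly smooth family instead.

**The instance.** Let $N$ be a large integer depending only on $\epsilon$. Put

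$$
D=\lceil R^{0.9}\rceil,\qquad \chi=\frac{dD}{Rs}\in\big[R^{-0.1}/s,\ 2R^{-0.1}\big].
$$

For large $K$, we have $N\chi\le\theta_0$ and $ND/H\le R^{-0.05}\le\epsilon$. Let $Q_i=Q_{i\chi,\,idD}$ for $0\le i\le N$.

Use the vector $b$ of Proposition 5.1 for $B=0$, and fix a permissible first column $w$ for $W$. Each cluster has an independent parameter $\vartheta$, drawn from the prior in (1) on the interval $|\vartheta-1/2|\le\chi/s$.

Client 1 has loss $\frac\mu2(x-\omega DN\vartheta)^2$. Its stochastic gradient is $\mu(x-\omega D\mathsf j)$, with a fresh $\mathsf j\sim\mathrm{Bin}(N,\vartheta)$. Every other client $j$ has loss $\frac\mu2(x-\omega b_j)^2$ and exact gradients. The noise has standard deviation at most $\delta ND/H\le e^{-\lambda k}\delta$. Moreover,

$$
x^*=\frac{\omega DN}{s}\cdot\frac1c\sum_\ell\vartheta_\ell,
$$

so $|x^*|\le\epsilon\omega H$ and all assumptions hold.

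In each round and cluster, draw $\mathsf i\sim\mathrm{Bin}(N,\vartheta)$ independently of the noise, and then draw $y\sim Q_{\mathsf i}$. The vector $y-\mathsf iDw$ has sum zero, and its entries are bounded by $R+ND\le(1-3\epsilon)kH$. Choose an admissible $W$ with first column $w$ and $Wb=y-\mathsf iDw$. The noisy neighborhood sums are then

$$
W(b+\mathsf jD\mathbf e_1)=y+(\mathsf j-\mathsf i)Dw.
$$

Give the PS the value $\mathsf j-\mathsf i$ and the coordinates of $y$ that it selects. As before, one round in one cluster amounts to an observation with law

$$
M_\vartheta=\sum_{i,j=0}^N\pi_\vartheta(i,j)M_{ij}.
$$

Here $\pi_\vartheta$ is the law of two independent $\mathrm{Bin}(N,\vartheta)$ variables, and $M_{ij}$ is the law of $(j-i,y_1,\dots,y_r)$ for $y\sim Q_i$.

**Its Fisher information.** Integrating $\|\partial_\theta\sqrt{P_\theta}\|_2\le\frac12\sqrt{\bar I}$ gives $\|\sqrt{P_{\theta+\chi}}-\sqrt{P_\theta}\|_2\le\frac\chi2\sqrt{\bar I}$. Rounding does not increase this distance, and $\|\sqrt P-\sqrt Q\|_2^2\le2\,\mathrm{TV}(P,Q)$ for any laws $P,Q$. Lemma 5.2(ii) therefore gives

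$$
\big\|\sqrt{M_{i+1,j+1}}-\sqrt{M_{ij}}\big\|_2\le\frac\chi2\sqrt{\bar I}+O(s/\sqrt R)=(1+o(1))\frac\chi2\sqrt{\bar I}. \tag{11}
$$

Let $\pi^-$ be the law of two independent $\mathrm{Bin}(N-1,1/2)$ variables. At $\vartheta=1/2$, the law of a pair of independent Bernoulli variables has derivative $+1$ at $(1,1)$, $-1$ at $(0,0)$, and zero elsewhere. Writing $(\mathsf i,\mathsf j)$ as a sum of $N$ such pairs yields

$$
M'_{1/2}=N\sum_{i,j<N}\pi^-(i,j)\,(M_{i+1,j+1}-M_{ij}).
$$

Define

$$
\Lambda_{ij}=\frac{\pi^-(i,j)}{\min\{\pi_{1/2}(i,j),\pi_{1/2}(i+1,j+1)\}}
=\frac4{N^2}\max\{(N-i)(N-j),\ (i+1)(j+1)\}.
$$

These numbers are at most $4$ and tend to $1$ in $\pi^-$-probability as $N\to\infty$. Fix $N$ so that $\sum\pi^-(i,j)\Lambda_{ij}\le1+\epsilon$. By the definition of $\Lambda_{ij}$, we have pointwise

$$
\sum_{i,j<N}\frac{\pi^-(i,j)}{\Lambda_{ij}}\big(\sqrt{M_{i+1,j+1}}+\sqrt{M_{ij}}\big)^2\le4M_{1/2}.
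$$

Factor each difference in $M'_{1/2}$ as a difference of squares, and apply Cauchy–Schwarz and (11). The Fisher information $\mathcal I$ of $M_\vartheta$ then satisfies

$$
\mathcal I(1/2)\le4N^2\sum_{i,j<N}\pi^-(i,j)\Lambda_{ij}\big\|\sqrt{M_{i+1,j+1}}-\sqrt{M_{ij}}\big\|_2^2
\le(1+O(\epsilon))N^2\chi^2\bar I.
$$

Since $N$ is fixed, on the support of the prior we have $\pi_\vartheta=(1+O(\chi/s))\pi_{1/2}$ and $|\pi'_\vartheta-\pi'_{1/2}|\le O(\chi/s)\pi_{1/2}$. The same pointwise relations hold for $M_\vartheta$. Hence

$$
\sqrt{\mathcal I(\vartheta)}\le(1+o(1))\sqrt{\mathcal I(1/2)}+O(\chi/s),
$$

and $\mathcal I(\vartheta)\le(1+O(\epsilon))N^2\chi^2\bar I$ throughout that support.

**The error.** The prior term in (1) is $10s^2/\chi^2$. It is negligible compared with $tN^2\chi^2\bar I$, since $s^2/(t\chi^4)\le s^6R^{-0.05}=o(1)$. Adding posterior variances over the clusters, we obtain average error at least

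$$
\frac{\omega^2D^2N^2}{cs^2}\cdot\frac1{(1+O(\epsilon))\,tN^2\chi^2\bar I}
=\frac{\omega^2R^2}{cd^2}\cdot\frac1{(1+O(\epsilon))\,t\bar I}.
$$

This proves (10) in the remaining range. ∎

### C. Proof of Theorem 4.2

For an equal-neighbor matrix $A$, put $E=A-J/s$. In the regular case,

$$
E=\tfrac1dW(I-J/s)=-\tfrac1d(J-W)(I-J/s).
$$

Since $\|W\|=d$ and $\|J-W\|=s-d$, we get $\sigma_1(A)=1$ and $\sigma_2(A)=\|E\|\le k/d$. Also, $\|E\|_F^2=s/d-1\le(s/k)(k/d)^2$.

In general, column-stochasticity gives $A^\top A=E^\top E+J/s$. Take the trace on a plane containing $\mathbf 1$ and a top right singular vector of $E$. This yields $\|E\|^2\le\sigma_1^2(A)+\sigma_2^2(A)-1$. In this case we use $\|E\|_F^2\le s\|E\|^2$.

Condition on $x^{(t)}=x$, and let the rows of $G_\ell$ be the stochastic gradients in cluster $\ell$. The rows of $A_\ell G_\ell$ have the same mean as those of $G_\ell$, and their deviations from this mean are the rows of $E_\ell G_\ell$. The sampled mean $\hat g$ is therefore unbiased for $\nabla f(x)$. The variance formula for sampling without replacement gives

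$$
\mathbb E\|\hat g-\nabla f(x)\|^2\le\frac{\varrho^2}n+\frac1{c^2}\sum_\ell\Big(\frac1r-\frac1s\Big)\frac{\mathbb E\|E_\ell G_\ell\|_F^2}{s-1}.
$$

By Assumptions 1–3,

$$
\mathbb E\|E_\ell G_\ell\|_F^2\le s\|E_\ell\|^2(\delta+\beta\|x-x^*\|)^2+\varrho^2\|E_\ell\|_F^2.
$$

In the regular case, the variance is thus at most

$$
V+\frac{2\nu\beta^2}{\epsilon}\|x-x^*\|^2,\qquad 
V=\frac{\varrho^2}n+\nu\Big((1+\epsilon)\delta^2+\frac{\varrho^2}k\Big).
$$

The general case is identical after the stated substitutions. On a scalar instance with exact gradients, $E_\ell G_\ell$ does not depend on $x$, because $E_\ell\mathbf 1=0$. The variance is then at most $\nu\delta^2$, as used in Section 4.2.

For $\eta\le1/\beta$, a gradient step on $f$ contracts the distance to $x^*$ by the factor $1-\mu\eta$. Write $\mathcal E_t=\mathbb E\|x^{(t)}-x^*\|^2$ and $\Lambda=2\nu\beta^2/(\epsilon\mu^2)$. Then

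$$
(t+t_1+1)^2\mathcal E_{t+1}\le\Big(1+\frac\Lambda{(t+t_1)^2}\Big)(t+t_1)^2\mathcal E_t+\frac V{\mu^2}.
$$

By the choice of $t_1$, we have $\sum_{t\ge0}\Lambda/(t+t_1)^2\le\epsilon$. Iterating gives $(t+t_1)^2\mathcal E_t\le e^\epsilon(t_1^2\mathcal E_0+tV/\mu^2)$, which implies (3). ∎

### D. Proof of Theorem 4.3

**Part (a).** Broadcast the same $x$, with $\eta=1$, in every round, and read one uniformly random client per cluster. Fix a cluster, and let the rows of $G$ be its gradients. In round $\tau$, the PS learns $u_\tau^\top G$, where $u_\tau\in\{0,1\}^s$ is the unknown sampled row of $W$. These rows are independent and have mean $\alpha\mathbf 1$.

Call a matrix $G'$ together with binary vectors $(u'_\tau)$ an *explanation* if:

- $u_\tau'^\top G'$ equals the observation in every round;
- the mean of the $u'_\tau$ is within $(2s)^{-s-1}$ of $\alpha\mathbf 1$ in every coordinate.

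By Hoeffding's inequality and a union bound, the truth is an explanation in every cluster with probability at least $1-\xi$. The PS finds an explanation by checking finitely many linear systems, and reports $\mathbf 1^\top G'$ as the cluster's total.

Suppose the truth is an explanation. Let $\mathcal V\subseteq\mathbb R^{2s}$ be the span of the vectors $(u_\tau,-u'_\tau)$, and let $z=(\mathbf 1,-\mathbf 1)$. Averaging these vectors shows that

$$
\operatorname{dist}(z,\mathcal V)\le\alpha^{-1}\sqrt{2s}\,(2s)^{-s-1}\le\tfrac12(2s)^{1/2-s}.
$$

If $z\notin\mathcal V$, choose a basis of $\mathcal V$ from these vectors. It has at most $2s-1$ members. The squared distance is the Gram determinant of the basis together with $z$, divided by that of the basis. The numerator is a positive integer. By Hadamard's inequality, the denominator is at most $(2s)^{2s-1}$. The distance is then at least $(2s)^{1/2-s}$, a contradiction.

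Hence $z\in\mathcal V$. Every vector $(u,-u')\in\mathcal V$ satisfies $u^\top G=u'^\top G'$, so $\mathbf 1^\top G=\mathbf 1^\top G'$.

**Part (b).** Use Proposition 5.1 with $\epsilon=1/10$, and put $q=\lfloor L/2\rfloor$. Alon and Vũ [17] proved that the largest possible absolute value of an entry of $X^{-1}$, over invertible $X\in\{0,1\}^{q\times q}$, is $q^{(1/2+o(1))q}$. For large $k$, we can therefore choose $X$ and $j$ such that row $j$ of $X^{-1}$, denoted $\zeta^\top$, satisfies $\|\zeta\|_1\ge q^{q/3}$.

Change the signs of rows of $X$ so that $\zeta\ge0$. Let $v\in\{0,\pm1\}^q$ be a random row of $X$, with row $i$ chosen with probability $\zeta_i/\|\zeta\|_1$. Put $w=dX^{-1}\mathbf 1$. Then

$$
v^\top w=d\quad\text{always},\qquad \mathbb Ev=\mathbf e_j/\|\zeta\|_1. \tag{12}
$$

For each sign $\sigma\in\{-1,1\}$, take $b$ from Proposition 5.1 with $B=\sigma$. Obtain $b^\sigma$ by replacing the zero values of clients $2l-1$ and $2l$ with $w_l$ and $-w_l$, for $l\in[q]$. The first cluster has losses $\frac\mu2(x-\omega b^\sigma_i)^2$. Any other clusters have losses $\frac\mu2x^2$ and fixed admissible networks. Choose $\omega>0$ small enough that both instances satisfy Assumption 3 and are scalar. Their optima $\sigma\omega/n$ are distinct.

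Fix distinct clients $i_0,\dots,i_q$ of the first cluster outside $Z$. In each round, draw a fresh $v$. Prescribe columns $2l-1$ and $2l$ so that their difference is $\sigma v_l(\mathbf e_{i_l}-\mathbf e_{i_0})$. This is possible under either loop convention because $4\le d\le s-4$. Complete $W$ by Proposition 5.1 so that $Wb=\sigma d\,\mathbf e_{i_0}$. By (12),

$$
Wb^\sigma=\sigma d\,\mathbf e_{i_0}+\sigma\sum_lv_lw_l(\mathbf e_{i_l}-\mathbf e_{i_0})
=\sum_l\sigma v_lw_l\,\mathbf e_{i_l}.
$$

Since $v_l\in\{0,\pm1\}$, the TV distance between $v_l$ and $-v_l$ is $|\mathbb Ev_l|\le q^{-q/3}$. Whichever client of this cluster the PS reads, its message therefore has laws within $q^{-q/3}$ under the two signs.

Coupling round by round, the two transcripts of $t$ rounds are within $tq^{-q/3}$ in TV. A method that succeeds with probability at least $2/3$ under both signs requires this distance to be at least $1/3$. Thus $t\ge q^{q/3}/3\ge k^{\lambda k}$ for a suitable absolute $\lambda>0$. ∎
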